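\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Linear Reinforcement Learning with Ball Action Spaces:\\
Optimal Sample Complexity and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Reinforcement Learning (RL) with horizon $H$ when the optimal action-value function is linear in $d$ features, every action set is a ball with a state-dependent radius, and an episode reveals only its radii and its total reward. Jia, Jia, Madeka and Foster find an $\epsilon$-optimal policy from $\tO(H^5d^3/\epsilon^3)$ trajectories, provided that the $H$ unknown parameter vectors have the same norm. We show that $\tO(H^2d^2/\epsilon^2)$ trajectories suffice without this condition, and that $\Omega(H^2d^2/\epsilon^2)$ are necessary even with it. The condition does matter for computation. With equal norms we give a polynomial-time algorithm that uses $\tO(H^3d^2/\epsilon^2)$ trajectories, whereas with two distinct norms no polynomial-time algorithm exists unless $\mathsf{NP}=\mathsf{RP}$. Finally, state-dependent convex action sets require exponentially many samples, even when they lie within any fixed factor $1+\gamma$ of a ball.
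\end{abstract}

\noindent\textbf{Keywords:} Markov Decision Process, Reinforcement Learning, Sample Complexity

\section{Introduction}
Reinforcement Learning (RL) in a large state space needs some form of function approximation. One of the simplest models takes the optimal action-value function $Q^*$ to be linear in a known $d$-dimensional feature map. This alone does not permit efficient learning: the number of samples can be exponential in the smaller of $d$ and the horizon $H$ \citep{weisz2021,wang2021}.

\citet{jia2023} proposed to avoid this barrier through the geometry of the action space. They assume that the features available at each state form a Euclidean ball, so that every direction can be explored. Their learner sees only the action sets along a trajectory and the total reward. Their main theorem allows the radius to depend on the state and finds an $\epsilon$-optimal policy from $\tO(H^5d^3/\epsilon^3)$ trajectories. It requires the parameters $\theta_1^*,\dots,\theta_H^*$ of $Q^*$ to share one norm. They ask whether this requirement can be dropped, and whether balls can be replaced by convex sets that vary with the state.

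We determine the sample complexity of their problem up to logarithmic factors, and we answer both questions.
\begin{enumerate}
\item Our main result is an algorithm that uses $\tO(H^2d^2/\epsilon^2)$ trajectories and has regret $\tO(Hd\sqrt T)$ over $T$ episodes (Theorem~\ref{thm-main}). It needs neither equal norms nor the bound on the sum of the radii imposed by \citet{jia2023}. A matching lower bound holds under all of their assumptions (Theorem~\ref{thm-lower}).
\item That algorithm solves a nonconvex problem. For equal norms we give a second algorithm, which runs in polynomial time and uses $\tO(H^3d^2/\epsilon^2)$ trajectories (Theorem~\ref{thm-equal}). For unequal norms, polynomial time is impossible unless $\mathsf{NP}=\mathsf{RP}$ (Theorem~\ref{thm-np}).
\item If the action sets are state-dependent convex sets, each lying between two concentric balls whose radii have a fixed ratio $1+\gamma$, then exponentially many samples are needed (Theorem~\ref{thm-convex}).
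\end{enumerate}

\subsection{Organization of the Paper}
Section~\ref{sec-background} defines the model, and Section~\ref{sec-related} discusses earlier work and the ideas we take from it. Section~\ref{sec-alg} gives the two algorithms, first for identical norms and then for different norms. Section~\ref{sec-lower} states the three lower bounds, and Section~\ref{sec-conclusion} lists what remains open. Full proofs are in the appendices.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $B_2(\rho)$ for the closed centered ball of radius $\rho$ in $\RR^d$, $\mathbf e_i$ for the standard basis vectors, and $[n]=\{1,\dots,n\}$. For a positive definite matrix $\Lambda$, let $\|x\|_\Lambda^2=x^\top\Lambda x$. The symbols $\mathcal O$ and $\Omega$ hide absolute constants. The symbol $\tO$ also hides polylogarithmic factors in $d,H,T,1/\epsilon,1/\delta$ and the norm bound $W$ defined below. Throughout, $\epsilon,\delta\in(0,1)$.

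\section{Background}\label{sec-background}
\subsection{Preliminaries}
A finite-horizon Markov Decision Process (MDP) has disjoint state spaces $\mS_1,\dots,\mS_H$, an action set $\mA(s)$ at each state, a transition kernel, random rewards $R(s,a)$, and an initial distribution $\mu$. A policy $\pi$ assigns an action $\pi(s)\in\mA(s)$ to each state. Let $V_h^\pi(s)$ be the expected reward that $\pi$ collects in steps $h,\dots,H$ from $s\in\mS_h$. The optimal value functions are determined by $V_{H+1}^*=0$ and
\begin{equation}\label{eq-bellman}
Q_h^*(s,a)=\EE\big[R(s,a)+V_{h+1}^*(s_{h+1})\mid s_h=s,\,a_h=a\big],\qquad V_h^*(s)=\max_{a\in\mA(s)}Q_h^*(s,a).
\end{equation}
We write $Y=\sum_{h}R(s_h,a_h)$ for the total reward, $J(\pi)=\EE^\pi[Y]$, and $J^*=\EE[V_1^*(s_1)]$.

\subsection{Our problem setting}
As in \citet{jia2023}, an action is identified with its displacement in feature space.

\begin{assumption}[Linear $Q^*$]\label{ass-linear}
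Each $\mA(s)$ is a compact subset of $\RR^d$. There are features $\varphi(s)\in\RR^d$ and unknown vectors $\theta_h^*\in\RR^d$ with $Q_h^*(s,a)=\ip{\varphi(s)+a}{\theta_h^*}$ for all $h\in[H]$, $s\in\mS_h$ and $a\in\mA(s)$.
\end{assumption}

\begin{assumption}[Scaled Action Sets]\label{ass-scaled}
There are known nonempty compact sets $\mK_h\subset B_2(1)$ and radii $\rho(s)\in(0,1]$ with $\mA(s)=\rho(s)\mK_h$ for $s\in\mS_h$. The MDP has \emph{ball structure} if $\mK_h=B_2(1)$ for all $h$.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass-bound}
On every trajectory, $0\le Y\le1$. For a known $W\ge1$, we have $\|\theta_h^*\|\le W$ for all $h$.
\end{assumption}

Our main theorem uses only these three assumptions. The main theorem of \citet{jia2023} requires ball structure and the next two as well.

\begin{assumption}[Normalization]\label{ass-normal}
We have $W=1$ and $\|\varphi(s)+a\|\le1$ for all $s$ and $a\in\mA(s)$. On every trajectory, $\sum_h\rho(s_h)\le1$.
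\end{assumption}

\begin{assumption}[Identical Norms]\label{ass-equal}
For some unknown $\Theta$, we have $\|\theta_1^*\|=\dots=\|\theta_H^*\|=\Theta$.
\end{assumption}

The feedback model is also theirs.

\begin{definition}[Trajectory Learning]
In each episode the learner commits to a policy, which is then run in the MDP. Afterwards the learner is shown the action sets that were met, through their radii $\rho(s_1),\dots,\rho(s_H)$, and the total reward $Y$. It is shown nothing else.
\end{definition}

\begin{definition}[$\epsilon$-optimal policy and regret]
A policy $\pi$ is $\epsilon$-optimal if $J^*-J(\pi)\le\epsilon$. The regret of playing $\pi^1,\dots,\pi^T$ is $\sum_{t}(J^*-J(\pi^t))$.
\end{definition}

\section{Related Literature}\label{sec-related}
The closest work is \citet{jia2023}, and we know of no later improvement of its bounds. Besides the theorem quoted above, it treats convex sets $\mA_h$ that are shared by all states of a step and lie between centered balls with radius ratio $B$. The bound there is $\tO(H^3B^2d^2/\epsilon^2)$, which Theorem~\ref{thm-main} also improves. Both of our algorithms start from the telescoped Bellman equation of that paper. Our polynomial-time algorithm also keeps its coordinate probes and its doubling rule for the expected radius.

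Under ball structure, $V_h^*(s)=\ip{\varphi(s)}{\theta_h^*}+\rho(s)\|\theta_h^*\|$. The MDP therefore belongs to the linear $Q^*/V^*$ model of \citet{du2021}. Their algorithm already gives a $\mathrm{poly}(d,H)/\epsilon^2$ bound without equal norms, but it needs the features and the reward of every step. Our main algorithm belongs to the same family of optimistic elimination methods, which goes back to \citet{jiang2017}. Like \citet{du2021}, we count rounds with the elliptical potential argument from linear bandits \citep{dani2008}. The use of adaptive sample sizes to obtain $\sqrt T$ regret from elimination is due to \citet{dong2020}. We apply these ideas to a single scalar equation for the whole trajectory. This needs no per-step feedback and no uniform convergence, and it gives the optimal rate.

Learning from total rewards has been studied in tabular MDPs \citep{efroni2021} and, with rewards summed over segments, in linear MDPs \citep{liu2026}. \citet{chen2025} handle general function classes under either Bellman completeness or deterministic transitions. In the deterministic case they minimize the square of a telescoped Bellman residual. We make neither assumption. The recent polynomial-time algorithm of \citet{fan2026} also relies on Bellman completeness.

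On the negative side, \citet{kane2022,kane2023} prove computational hardness for linear $Q^*$ and $V^*$ with a constant number of actions. Their action sets are not balls, and with equal norms balls make the problem easy. Theorem~\ref{thm-np} borrows from \citet{kane2022} the walk on violated clauses, the monomial features, and the simulation of a nearly uninformative final reward. The new steps are to encode a clause choice in the norm of a parameter vector, and to shrink the unknown part of the value one monomial at a time. Theorem~\ref{thm-convex} uses nearly orthogonal vectors and geometrically decaying values, as do \citet{du2020}, \citet{weisz2021} and \citet{wang2021}. It must in addition keep a whole ball of actions uninformative. Theorem~\ref{thm-lower} embeds the usual hypercube argument for linear bandits \citep[see][Chapter 24]{lattimore2020} in a two-state chain.

\section{The Algorithms}\label{sec-alg}
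Both algorithms play policies of the form
\[
\pi_u(s)=\rho(s)u_h\quad(s\in\mS_h),\qquad u=(u_1,\dots,u_H)\in\mK_1\times\dots\times\mK_H .
\]
Let $\tau_h^*=\max_{z\in\mK_h}\ip{z}{\theta_h^*}$, which equals $\|\theta_h^*\|$ for a ball. Let $m_h(u)=\EE^{\pi_u}[\rho(s_h)]$, which depends only on $u_1,\dots,u_{h-1}$. Telescoping \eqref{eq-bellman} gives (Lemma~\ref{lem-gap})
\begin{equation}\label{eq-key}
J(\pi_u)=J^*-\sum_{h=1}^H m_h(u)\big(\tau_h^*-\ip{u_h}{\theta_h^*}\big).
\end{equation}

\subsection{Identical Norms}
In this subsection the MDP has ball structure and satisfies Assumptions~\ref{ass-linear}--\ref{ass-equal}, so $\tau_h^*=\Theta\in[0,1]$.

\subsubsection{Intuition and key ideas}
A \emph{batch} for $u$ consists of $n$ fresh trajectories of $\pi_u$. It returns the average total reward $\bar Y$, the average radii $\bar\rho_h$, and the affine function
\[
\psi(\zeta)=\bar Y+\zeta\sum_{h=1}^H\bar\rho_h .
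\]
By \eqref{eq-key}, $\psi(\Theta)$ estimates $J^*+\sum_hm_h(u)\ip{u_h}{\theta_h^*}$. Differences of such functions give estimates $\hat\theta_h(\zeta)$ that are affine in $\zeta$ and accurate at $\zeta=\Theta$.

\citet{jia2023} run a policy for every $\zeta$ in a grid, which is the source of their third power of $1/\epsilon$. We run only the policy of the largest value $\xi$ that is compatible with the norms $\|\hat\theta_h(\xi)\|$. This choice is optimistic. If the policy is poor, then either some expected radius has doubled, or the prediction error is large at $\xi$. The prediction error is affine in $\zeta$ and small at $\Theta$. So in the second case we can halve an interval that contains $\Theta$.

\subsubsection{Algorithm and Sample Complexity}
\begin{algorithm}[ht]
\caption{Interval search for identical norms}\label{alg-equal}
\begin{algorithmic}[1]
\State \textbf{Input:} accuracy $\alpha$, batch size $n$, batch budget $M$.
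\State Run a batch for $u=0$ and call its function $\psi_0$. Set $\mI=[0,1]$, $c_h=\alpha/H$ and $\hat\theta_h(\cdot)\equiv0$ for all $h$.
\Loop\ (abort if line~\ref{line-xi} is infeasible or more than $M$ batches are requested)
\State\label{line-xi} Let $\xi$ be the largest point of $\mI$ with $\xi-\|\hat\theta_h(\xi)\|\le\alpha/(Hc_h)$ for all $h$.
\State Choose unit vectors $u_h$ with $\ip{u_h}{\hat\theta_h(\xi)}=\|\hat\theta_h(\xi)\|$. Run a batch for $u$ to get $\bar Y,\bar\rho_h,\psi$.
\If{$\bar\rho_h>2c_h$ for some $h$} \Comment{probe one such step}
\State Run a batch for $(u_1,\dots,u_{h-1},0,\dots,0)$ to get $\psi^{(0)}$.
\State For each $i\in[d]$, run a batch for $(u_1,\dots,u_{h-1},\mathbf e_i,0,\dots,0)$ to get $\psi^{(i)}$.
\State Set $c_h\gets\bar\rho_h$, then $\hat\theta_h(\zeta)\gets c_h^{-1}\sum_{i}\big(\psi^{(i)}(\zeta)-\psi^{(0)}(\zeta)\big)\mathbf e_i$.
\Else
\State Let $F(\zeta)=\psi_0(\zeta)+\sum_h\bar\rho_h\ip{u_h}{\hat\theta_h(\zeta)}-\psi(\zeta)$.
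\State If $F(\xi)\le15\alpha$, stop and \textbf{output} $\pi_u$.
\State Set $\mI\gets\{\zeta\in\mI:|F(\zeta)|\le3\alpha\}$. \Comment{cut the interval}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-equal}
Suppose the MDP has ball structure and satisfies Assumptions~\ref{ass-linear}--\ref{ass-equal}. Set
\[
\alpha=\frac{\epsilon}{18},\qquad M=(d+5)H\Big\lceil\log_2\frac{dH}{\alpha}\Big\rceil,\qquad n=\Big\lceil\frac{25H^2d}{2\alpha^2}\log\frac{2(H+2)M}{\delta}\Big\rceil .
\]
With probability at least $1-\delta$, Algorithm~\ref{alg-equal} outputs an $\epsilon$-optimal policy. It uses at most $Mn=\tO(H^3d^2/\epsilon^2)$ trajectories and $\mathrm{poly}(d,H,1/\epsilon,\log(1/\delta))$ arithmetic operations and square roots.
\end{theorem}
The proof is in Appendix~\ref{app-equal}.

\subsection{Different Norms}
We now keep only Assumptions~\ref{ass-linear}--\ref{ass-bound}.

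\subsubsection{Intuition and key ideas}
\paragraph{One Linear Equation per Trajectory} We treat $J^*$ and the numbers $\tau_h^*$ as extra unknowns. Let $D=1+H(d+1)$. For a trajectory of $\pi_u$, define the vectors in $\RR^D$
\begin{equation}\label{eq-x}
w^*=\big(J^*,(\tau_h^*,\theta_h^*)_{h\in[H]}\big),\qquad x=\big(1,(-\rho(s_h),\,\rho(s_h)u_h)_{h\in[H]}\big).
\end{equation}
The learner observes $x$, and \eqref{eq-key} says that $Y-\ip{x}{w^*}$ has mean zero. This noise can be correlated with the radii in $x$, so least squares on single trajectories is biased in general. We instead sum the equation over consecutive episodes that use one policy.

\paragraph{Predictions That Do Not Depend on the Radii} The vector $w^*$ lies in the compact set
\[
\mW_1=\Big\{\big(v,(\tau_h,\theta_h)_{h\in[H]}\big):\ v\in[0,1],\ \|\theta_h\|\le W,\ \tau_h=\max_{z\in\mK_h}\ip{z}{\theta_h}\Big\}.
\]
If we play greedily for some $w\in\mW_1$, then $\ip{x}{w}=v$ on \emph{every} trajectory. A shortfall of the reward below $v$ therefore refutes $w$ on the observed vectors $x$ themselves. Concentration is needed only at $w^*$, so we never pay for a union bound over $\mW_1$.

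\paragraph{Noise of Constant Size} The noise contains the sum of the $H$ suboptimality gaps along the trajectory. From any point on, the expected sum of the remaining gaps is at most $1$. This gives an exponential tail of constant scale, however large the radii and the norms are.

\subsubsection{Algorithm and Sample Complexity}
Given a budget of $T$ episodes, set
\[
\iota=\log\frac{4T^2}{\delta},\qquad b(n)=5\sqrt{\iota\max\{n,\iota\}},\qquad K=\big\lceil D\log_2(1+HW^2T)\big\rceil .
\]

\begin{algorithm}[ht]
\caption{Optimistic elimination for different norms}\label{alg-main}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$, $\delta$, $W$ and $\mK_1,\dots,\mK_H$.
\For{epochs $k=1,2,\dots$, until $T$ episodes have been played}
\State Choose $w_k=(v_k,(\tau_{k,h},\theta_{k,h})_h)\in\mW_k$ with the largest first coordinate $v_k$.
\State Choose $u_{k,h}\in\arg\max_{z\in\mK_h}\ip{z}{\theta_{k,h}}$ for each $h$, and let $\pi_k=\pi_{u_k}$.
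\State Play $\pi_k$ repeatedly, recording $(x_t,Y_t)$ in each episode $t$, with $x_t$ as in \eqref{eq-x}. Let $E_k$ be the set of these episodes and $n_k=|E_k|$. End the epoch when the budget runs out, or as soon as
\begin{equation}\label{eq-test}
\textstyle\sum_{t\in E_k}(v_k-Y_t)>(1+2\sqrt K)\,b(n_k).
\end{equation}
\State Let $\mW_{k+1}=\big\{w\in\mW_k:\ \big|\sum_{t\in E_k}(\ip{x_t}{w}-Y_t)\big|\le b(n_k)\big\}$. Abort if this set is empty.
\EndFor
\State \textbf{Output:} the policy of a longest epoch.
\end{algorithmic}
\end{algorithm}

The following is our main result. It is proved in Appendix~\ref{app-main}.

\begin{theorem}\label{thm-main}
Under Assumptions~\ref{ass-linear}--\ref{ass-bound}, with probability at least $1-\delta$, Algorithm~\ref{alg-main} plays all $T$ episodes in at most $K$ epochs, and its regret is at most
\[
20K\sqrt{\iota T}=\tO\big(Hd\sqrt T\big).
\]
On the same event, its output $\hat\pi$ satisfies $J^*-J(\hat\pi)\le20K\sqrt{\iota/T}$. In particular, it finds an $\epsilon$-optimal policy with a budget of
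\[
T=\tO\Big(\frac{H^2d^2}{\epsilon^2}\Big)
\]
trajectories.
\end{theorem}

\begin{remark}
Suppose that $Y\in[0,1]$ and that all states of step $h$ share a compact action set with $B_2(\rho_h)\subset\mA_h\subset B_2(B\rho_h)$. One episode reveals these sets. Two values of $Q_h^*$ at a reachable state differ by at most $1$, so $2\rho_h\|\theta_h^*\|\le1$. Divide the features and actions of step $h$ by $B\rho_h$, and multiply $\theta_h^*$ by $B\rho_h$. Then Theorem~\ref{thm-main} applies with $\rho\equiv1$ and $W=B$. The bound $\tO(H^3B^2d^2/\epsilon^2)$ of \citet{jia2023} thus improves to $\tO(H^2d^2/\epsilon^2)$, with $B$ appearing only in logarithms.
\end{remark}

\paragraph{Proof Sketch of Theorem~\ref{thm-main}.} With high probability $w^*$ is never eliminated, so $v_k\ge J^*$. The test \eqref{eq-test} then limits the regret of epoch $k$ to $\mathcal O(\sqrt{K\iota n_k})$. When the test fires, $w_k-w^*$ has a large inner product with $\sum_{t\in E_k}x_t/b(n_k)$ and small inner products with the corresponding vectors of all earlier epochs. The determinant of the regularized Gram matrix of these vectors therefore doubles, and this can happen fewer than $K$ times. The Cauchy--Schwarz inequality completes the proof.

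\section{Lower Bounds}\label{sec-lower}
\subsection{Optimality of the Sample Complexity}
Theorem~\ref{thm-main} is tight up to logarithmic factors, even if all radii and all norms are equal and known.

\begin{theorem}\label{thm-lower}
Let $d\ge2$, $H\ge1$ and $\epsilon\le2^{-10}$. Suppose a trajectory learning algorithm uses at most $N$ episodes and outputs an $\epsilon$-optimal policy with probability at least $0.9$ on every MDP with ball structure that satisfies Assumptions~\ref{ass-linear}--\ref{ass-equal}. Then
\[
N>10^{-7}\,\frac{H^2(d-1)^2}{\epsilon^2}.
\]
On the same class, every trajectory learning algorithm has worst-case expected regret $\Omega(Hd\sqrt T)$ for $T\ge H^2d^2$.
\end{theorem}

The proof (Appendix~\ref{app-lower}) uses a slowly mixing chain with two states per step. It passes the effect of all $H$ actions into a single reward bit, while keeping the total reward bounded and $Q^*$ exactly linear.

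\subsection{Computational Hardness for Different Norms}
Call a learner \emph{polynomial-time} if it runs in time $(dH/\epsilon)^{\mathcal O(1)}$ and its policies can be evaluated within the same bound. Real numbers are handled to polynomially many bits. A \emph{generative model} returns a reward and a next state for any queried state-action pair.

\begin{theorem}\label{thm-np}
Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner outputs an $\epsilon$-optimal policy with probability at least $0.9$ on every MDP with ball structure that satisfies Assumptions~\ref{ass-linear}--\ref{ass-normal}. This holds even if the norms $\|\theta_h^*\|$ take only two known values, and the learner has a generative model and can evaluate $\varphi$ and $\rho$.
\end{theorem}

In the proof (Appendix~\ref{app-np}), the optimal value of each state is a known low-degree polynomial, evaluated at a hidden solution of a 3-SAT formula. Unless the learner finds a solution, each of $k$ layers shrinks the nonconstant part of this polynomial by a factor $n^{-k}$, where $n$ is the number of variables. The MDP has $d,H,1/\epsilon\le n^{\mathcal O(k)}$, but its reward can be simulated to accuracy $\mathcal O(n^{-k^2})$ without knowing a solution.

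\subsection{Convex Action Sets That Vary between States}
Assumption~\ref{ass-scaled} lets the size of the action set depend on the state. The next result shows that its shape cannot be allowed to vary freely, even by a small constant factor.

\begin{theorem}\label{thm-convex}
Let $d\ge2$, $H\ge1$ and $\gamma\in(0,1/4]$. Consider MDPs that satisfy Assumptions~\ref{ass-linear} and \ref{ass-bound}--\ref{ass-equal} and have convex action sets with $B_2(\rho(s))\subset\mA(s)\subset B_2((1+\gamma)\rho(s))$. For every learner that uses at most $N\ge1$ episodes, there is such an MDP on which its output is $\frac1{200}$-optimal with probability
\[
\mathcal O\Big(N\big(H\gamma^{-2}e^{-\gamma^2d/128}+2^{-H}\big)\Big).
\]
This holds even if the transitions, action sets and features are known, and the episodes are replaced by $NH$ queries to a generative model.
\end{theorem}

In the proof (Appendix~\ref{app-convex}), each action set is a ball with one short spike for every candidate parameter. The spike lengths at the next state absorb the part of an action's value that depends on the parameter, so the rewards reveal almost nothing.

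\section{Conclusion}\label{sec-conclusion}
Trajectory learning with linear $Q^*$ and ball action sets has minimax sample complexity $H^2d^2/\epsilon^2$, up to logarithmic factors. Equality of the norms does not affect this rate, but dropping it makes the problem computationally hard. General state-dependent convex sets make it statistically hard.

Two gaps remain. Our polynomial-time algorithm for equal norms is a factor $H$ above the optimal rate, and we do not know whether this factor can be removed in polynomial time. Also, Theorem~\ref{thm-lower} relies on trajectory feedback. A learner that observes all states and rewards might achieve a better dependence on $H$.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm-equal}}\label{app-equal}
We begin with the standard identity behind \eqref{eq-key}. For $s\in\mS_h$, let $\Delta(s,a)=V_h^*(s)-Q_h^*(s,a)\ge0$.

\begin{lemma}\label{lem-gap}
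For every policy $\pi$ and every $s\in\mS_h$,
\[
V_h^*(s)-V_h^\pi(s)=\EE^\pi\Big[\sum_{j=h}^H\Delta(s_j,a_j)\,\Big|\,s_h=s\Big].
\]
Under Assumptions~\ref{ass-linear} and \ref{ass-scaled}, $\Delta(s,a)=\rho(s)\tau_h^*-\ip{a}{\theta_h^*}$, and \eqref{eq-key} holds.
\end{lemma}
\begin{proof}
By \eqref{eq-bellman},
\[
V_h^*(s)-V_h^\pi(s)=\Delta(s,\pi(s))+\EE^\pi[V_{h+1}^*(s_{h+1})-V_{h+1}^\pi(s_{h+1})\mid s_h=s].
\]
Iterating gives the first claim. The formula for $\Delta$ follows from $V_h^*(s)=\ip{\varphi(s)}{\theta_h^*}+\rho(s)\tau_h^*$. Taking $h=1$ and averaging over $s_1$ gives \eqref{eq-key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-equal}]
Let $\nu=\alpha/(5H\sqrt d)$, so that $2e^{-2n\nu^2}\le\delta/((H+2)M)$.

\paragraph{Concentration Inequalities} The $H+2$ variables $Y$, $\rho(s_1),\dots,\rho(s_H)$ and $\sum_h\rho(s_h)$ lie in $[0,1]$. Apply Hoeffding's inequality to each batch, conditionally on the past. With probability at least $1-\delta$, in each of the at most $M$ batches, all $H+2$ averages are within $\nu$ of their means. We work on this event. By \eqref{eq-key}, a batch for $u$ satisfies
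\begin{equation}\label{eq-psi}
\Big|\psi(\Theta)-J^*-\sum_hm_h(u)\ip{u_h}{\theta_h^*}\Big|\le2\nu .
\end{equation}

\paragraph{Invariants} We claim that, at all times,
\begin{equation}\label{eq-inv}
\Theta\in\mI,\qquad c_h\|\hat\theta_h(\Theta)-\theta_h^*\|\le\alpha/H\quad\text{for all }h.
\end{equation}
This holds initially because $\|\theta_h^*\|\le1$. Whenever it holds, $\Theta$ is feasible in line~\ref{line-xi}, so $\xi$ exists and $\xi\ge\Theta$.

Consider a probe of step $h$. Its $d+1$ policies agree with $\pi_u$ before step $h$, so they have the same $m_1,\dots,m_h$ as $\pi_u$. They play zero after step $h$. By \eqref{eq-psi}, $\psi^{(i)}(\Theta)-\psi^{(0)}(\Theta)$ is within $4\nu$ of $m_h(u)\theta_{h,i}^*$, and hence within $5\nu$ of $\bar\rho_h\theta_{h,i}^*$. After the update, $c_h\|\hat\theta_h(\Theta)-\theta_h^*\|\le5\sqrt d\,\nu=\alpha/H$.

Now consider an iteration in which $\bar\rho_h\le2c_h$ for all $h$. Applying \eqref{eq-psi} to $\psi_0$ and $\psi$ gives
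\begin{equation}\label{eq-Ftheta}
|F(\Theta)|\le4\nu+\sum_h|\bar\rho_h-m_h(u)|+\sum_h\bar\rho_h\|\hat\theta_h(\Theta)-\theta_h^*\|\le(4+H)\nu+2\alpha\le3\alpha .
\end{equation}
So a cut keeps $\Theta$ in $\mI$. This proves \eqref{eq-inv}.

\paragraph{Quality of the Output} The function $\psi_0$ is nondecreasing, so $\psi_0(\xi)\ge\psi_0(\Theta)\ge J^*-2\nu$. In an iteration without a probe, the choices of $u$ and $\xi$ give
\[
F(\xi)=\psi_0(\xi)-\bar Y-\sum_h\bar\rho_h\big(\xi-\|\hat\theta_h(\xi)\|\big)\ge J^*-J(\pi_u)-3\nu-2\alpha\ge J^*-J(\pi_u)-3\alpha .
\]
If the algorithm outputs $\pi_u$, then $J^*-J(\pi_u)\le18\alpha=\epsilon$.

\paragraph{Bound on the Number of Batches} Let $\ell=\lceil\log_2(dH/\alpha)\rceil$. A probe more than doubles $c_h$, and $\alpha/H\le c_h\le1$. So there are at most $H\ell$ probes.

At a cut, $F(\xi)-F(\Theta)>12\alpha$ by \eqref{eq-Ftheta}. Let $F'$ be the slope of $F$. The interval $\mI$ has length more than $12\alpha/|F'|$ before the cut and at most $6\alpha/|F'|$ after it, so the cut at least halves it. Every batch function has slope in $[0,1]$. Hence the derivative of $\hat\theta_h$ has norm at most $\sqrt d/c_h$, and $|F'|\le1+2H\sqrt d\le3H\sqrt d$. A cut therefore requires $\mI$ to be longer than $4\alpha/(H\sqrt d)$, and there are at most $\ell$ cuts.

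In total, at most $1+(d+2)H\ell+\ell+1\le M$ batches are requested. So the algorithm produces an output without aborting.

\paragraph{Running Time} Only line~\ref{line-xi} needs comment. The function $\zeta\mapsto\zeta-\|\hat\theta_h(\zeta)\|$ is concave, so each constraint excludes an open interval, which may be empty or unbounded. Its endpoints are found by solving an equation of degree at most two. The largest point of $\mI$ outside these $H$ intervals is then found by comparing endpoints.
\end{proof}

\section{Proof of Theorem~\ref{thm-main}}\label{app-main}
The moment bound in the next lemma is the discrete form of Khasminskii's lemma.

\begin{lemma}\label{lem-mgf}
For a trajectory of any $\pi_u$, the noise $\omega=Y-\ip{x}{w^*}$ satisfies $\EE e^{\lambda\omega}\le e^{6\lambda^2}$ for all $|\lambda|\le1/2$.
\end{lemma}
\begin{proof}
Let $\Delta_h=\Delta(s_h,\pi_u(s_h))$ and $G=\sum_h\Delta_h$. By Lemma~\ref{lem-gap}, $\omega=Y-J^*+G$ and $\EE\omega=0$.

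Let $\mathcal F_h$ be the history up to and including $s_h$, and let $Y_{<h}$ be the reward collected before step $h$. Both $Y_{<h}+V_h^*(s_h)$ and $Y_{<h}+V_h^{\pi_u}(s_h)$ are conditional expectations of a total reward, under the optimal continuation and under $\pi_u$ respectively. So both lie in $[0,1]$ almost surely. By Lemma~\ref{lem-gap},
\[
\EE\Big[\sum_{i\ge h}\Delta_i\,\Big|\,\mathcal F_h\Big]=V_h^*(s_h)-V_h^{\pi_u}(s_h)\le1 .
\]
The gaps are nonnegative, so $G^j\le j!\sum_{h_1\le\dots\le h_j}\Delta_{h_1}\cdots\Delta_{h_j}$. Conditioning on $\mathcal F_{h_{j-1}}$ bounds the innermost sum, over $h_j$, by $1$. Repeating this gives $\EE G^j\le j!$. Since $|\omega|\le1+G$, we get $\EE|\omega|^j\le\sum_{i=0}^j\binom ji i!\le3\,j!$. Therefore
\[
\EE e^{\lambda\omega}\le1+3\sum_{j\ge2}|\lambda|^j\le1+6\lambda^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-conc}
Let $\pi^t$ be the policy played in episode $t$. With probability at least $1-\delta$, every set $E$ of consecutive episodes satisfies
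\[
\Big|\sum_{t\in E}\big(Y_t-\ip{x_t}{w^*}\big)\Big|\le b(|E|)\qquad\text{and}\qquad\Big|\sum_{t\in E}\big(Y_t-J(\pi^t)\big)\Big|\le b(|E|).
\]
\end{lemma}
\begin{proof}
If the algorithm aborts, extend its run to $T$ episodes with any fixed $\pi_u$. Fix $E$ with $|E|=n$, and let $\lambda=\frac12\sqrt{\iota/\max\{n,\iota\}}$. Each $\pi^t$ is determined by the earlier episodes, so Lemma~\ref{lem-mgf} applies conditionally on them. By Markov's inequality, the first sum exceeds $6\lambda n+\iota/\lambda$ in absolute value with probability at most $2e^{-\iota}$. This threshold is at most $b(n)$. By the Azuma--Hoeffding inequality, the second sum exceeds $\sqrt{2n\iota}\le b(n)$ in absolute value with probability at most $2e^{-\iota}$. There are at most $T^2$ sets $E$, and $4T^2e^{-\iota}=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We work on the event of Lemma~\ref{lem-conc}. Then $w^*\in\mW_k$ for all $k$. So the algorithm does not abort, and $v_k\ge J^*$.

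\paragraph{Bound on the Number of Epochs} Suppose that epochs $1,\dots,K$ all end with \eqref{eq-test} satisfied. For $k\le K$, put
\[
X_k=\frac1{b(n_k)}\sum_{t\in E_k}x_t,\qquad z_k=w_k-w^* .
\]
For $t\in E_k$ we have $\ip{x_t}{w_k}=v_k$, because $\ip{u_{k,h}}{\theta_{k,h}}=\tau_{k,h}$ for all $h$. So \eqref{eq-test} and Lemma~\ref{lem-conc} give $\ip{X_k}{z_k}>2\sqrt K$. For $j<k$, both $w_k$ and $w^*$ lie in $\mW_{j+1}$, so $|\ip{X_j}{z_k}|\le2$. Also $\|z_k\|^2\le1+8HW^2\le9HW^2$.

Let $\lambda_0=1/(9HW^2)$ and $\Lambda_k=\lambda_0I+\sum_{j<k}X_jX_j^\top$. Then $\|z_k\|_{\Lambda_k}^2\le1+4(k-1)\le4K$. The Cauchy--Schwarz inequality now gives $\|X_k\|_{\Lambda_k^{-1}}>1$, and so
\[
\det\Lambda_{K+1}=\lambda_0^D\prod_{k=1}^K\big(1+\|X_k\|_{\Lambda_k^{-1}}^2\big)>2^K\lambda_0^D .
\]
On the other hand, $\|x_t\|^2\le1+2H\le D$ and $b(n)^2\ge25n$, so $\sum_k\|X_k\|^2\le DT/25$. Applying the AM--GM inequality to the eigenvalues gives
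\[
\det\Lambda_{K+1}\le(\lambda_0+T/25)^D\le\lambda_0^D(1+HW^2T)^D\le2^K\lambda_0^D .
\]
This is a contradiction. Every epoch except the last ends with \eqref{eq-test} satisfied, so there are at most $K$ epochs.

\paragraph{Regret of One Epoch} Let $g_k=J^*-J(\pi_k)$. The test did not fire before the last episode of the epoch, and $b$ is nondecreasing. Hence $\sum_{t\in E_k}(v_k-Y_t)\le(1+2\sqrt K)b(n_k)+1$. Using $v_k\ge J^*$, Lemma~\ref{lem-conc}, $b\ge5$ and $K\ge3$, we obtain
\[
n_kg_k\le\sum_{t\in E_k}(v_k-Y_t)+\sum_{t\in E_k}(Y_t-J(\pi_k))\le(2+2\sqrt K)b(n_k)+1\le4\sqrt K\,b(n_k).
\]
For $n_k\ge\iota$ this reads
\begin{equation}\label{eq-epoch}
n_kg_k\le20\sqrt{K\iota n_k}.
\end{equation}
For $n_k<\iota$, \eqref{eq-epoch} holds because $g_k\le1$.

\paragraph{Summing over Epochs} There are at most $K$ epochs, so $\sum_k\sqrt{n_k}\le\sqrt{KT}$ and the regret is at most $20K\sqrt{\iota T}$. A longest epoch has $n_k\ge T/K$, so \eqref{eq-epoch} gives $g_k\le20K\sqrt{\iota/T}$ for the output. This is at most $\epsilon$ once $T\ge400K^2\iota/\epsilon^2$, which holds for some $T=\tO(H^2d^2/\epsilon^2)$.
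\end{proof}

\section{Proof of Theorem~\ref{thm-lower}}\label{app-lower}
\paragraph{The Instances} Every state has radius $\rho=64\epsilon/H\le1/(16H)$. Let $\alpha=1/\sqrt{2(d-1)}$. For signs $\sigma=(\sigma_{h,i})_{h\in[H],\,2\le i\le d}$, define the unit vectors
\[
\theta_h^*=\big(1/\sqrt2,\ \alpha\sigma_{h,2},\dots,\alpha\sigma_{h,d}\big).
\]
Let $\lambda=1/(4H)$ and $g_h=\frac12(1-2\lambda)^{H+1-h}$, which lies in $[\frac14,\frac12]$ for $1\le h\le H+1$. The state at step $h$ is a bit $z_h$. The bit $z_1$ is uniform, and for $h\in[H]$,
\[
\PP(z_{h+1}=1\mid z_h,a_h)=\lambda+(1-2\lambda)z_h+\ip{a_h}{\theta_h^*}/g_{h+1}.
\]
This is a probability because $4\rho\le\lambda$. The only reward is $z_{H+1}/2$, paid at step $H$.

By construction,
\begin{equation}\label{eq-chain}
\EE\big[g_{h+1}(z_{h+1}-\tfrac12)\mid z_h,a_h\big]=g_h(z_h-\tfrac12)+\ip{a_h}{\theta_h^*}.
\end{equation}
The reward equals $\frac14+g_{H+1}(z_{H+1}-\frac12)$, so backward induction gives
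\[
Q_h^*(z,a)=C_h(z)+\ip{a}{\theta_h^*},\qquad C_h(z)=\tfrac14+g_h(z-\tfrac12)+(H-h)\rho\in[0,\tfrac9{16}].
\]
Take $\varphi(h,z)=\sqrt2\,C_h(z)\mathbf e_1$, which does not depend on $\sigma$. Then $\|\varphi+a\|\le(9\sqrt2+1)/16<1$, and Assumptions~\ref{ass-linear}--\ref{ass-equal} hold with $\Theta=1$.

Summing \eqref{eq-chain} shows that $|g_h\EE^\pi[z_h-\frac12]|\le H\rho\le\frac1{16}$ for every policy. Hence
\begin{equation}\label{eq-balanced}
\PP^\pi(z_h=1)\in[\tfrac14,\tfrac34]\qquad\text{for }1\le h\le H+1 .
\end{equation}

\paragraph{Information Bound} The radii are constant, so an episode reveals only $z_{H+1}$. Let $\sigma^{h,i}$ be $\sigma$ with entry $(h,i)$ flipped. The two MDPs differ only in the transition at step $h$, where the probabilities differ by at most $8\alpha|a_{h,i}|$. Under any policy $\pi$, the two probabilities of $z_{H+1}=1$ therefore differ by at most $8\alpha\EE_\sigma^\pi|a_{h,i}|$. We use $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$ together with \eqref{eq-balanced}. The divergence of one observation is then at most
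\[
\tfrac{16}3\cdot64\alpha^2\,\EE_\sigma^\pi[a_{h,i}^2]\le\tfrac{171}{d-1}\,\EE_\sigma^\pi[a_{h,i}^2].
\]
Let $\PP_\sigma$ be the law of the learner's observations and output. The chain rule and $\|a_h\|\le\rho$ give, for all $\sigma$ and $h$,
\[
\frac1{d-1}\sum_{i=2}^d\mathrm{KL}(\PP_\sigma\|\PP_{\sigma^{h,i}})\le\frac{171N\rho^2}{(d-1)^2}.
\]
Suppose that $N\le10^{-7}H^2(d-1)^2/\epsilon^2$. Then the right side is at most $1/8$. By the inequalities of Pinsker and Jensen, the total variation distance between $\PP_\sigma$ and $\PP_{\sigma^{h,i}}$ is at most $1/4$ on average over $i$.

\paragraph{From Policies to Signs} Let $\hat\pi$ be the output, and let $\rho u_h$ be its action at step $h$ when $z_h=0$. Let $f$ be the fraction of pairs $(h,i)$ with $\operatorname{sign}(u_{h,i})\ne\sigma_{h,i}$, where $\operatorname{sign}(0)=1$. Take $\sigma$ uniform. Pairing $\sigma$ with $\sigma^{h,i}$ gives $\EE f\ge\frac12(1-\frac14)=\frac38$.

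Since $\|u_h\|\le1$, we have $1-\ip{u_h}{\theta_h^*}\ge\frac12\|u_h-\theta_h^*\|^2$. Each wrong sign contributes at least $\alpha^2$ to this squared norm. By Lemma~\ref{lem-gap} and \eqref{eq-balanced},
\[
J^*-J(\hat\pi)\ge\frac\rho4\sum_h\big(1-\ip{u_h}{\theta_h^*}\big)\ge\frac{\rho\alpha^2}8H(d-1)f=4\epsilon f .
\]
An $\epsilon$-optimal output thus has $f\le1/4$. Success with probability $0.9$ would give $\EE f\le0.35<3/8$, a contradiction.

For the regret bound, let $N=T$ and $\epsilon=10^{-7/2}H(d-1)/\sqrt T$, which is at most $2^{-10}$ when $T\ge H^2d^2$. Let $\hat\pi$ be a uniformly random one of the $T$ policies played. The last display shows that the expected regret, averaged over $\sigma$, is at least $4\epsilon T\,\EE f\ge\frac32\epsilon T=\Omega(Hd\sqrt T)$. \qed

\section{Proof of Theorem~\ref{thm-np}}\label{app-np}
Let $\Psi$ be a 3-CNF formula with $n\ge2$ variables, three literals per clause, and at most $8n^3$ clauses. We write a function on $\{\pm1\}^n$ as $p(x)=\sum_{I\subset[n]}\hat p(I)x_I$, where $x_I=\prod_{i\in I}x_i$, and we let $\|p\|_\infty=\max_x|p(x)|$. By Parseval's identity, $\sum_I\hat p(I)^2\le\|p\|_\infty^2$. A literal is viewed as the $\{0,1\}$-valued function $(1\pm x_i)/2$, and $\dist$ denotes Hamming distance.

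\paragraph{Questions} For a clause $\ell_1\vee\ell_2\vee\ell_3$, let $\ell_{23}=\ell_2+\ell_3-\ell_2\ell_3$. Its two \emph{questions} are the pairs of functions
\[
(f_1,g_1)=(\ell_1-\ell_{23},\ 2-\ell_1-\ell_{23}),\qquad(f_2,g_2)=(\ell_2-\ell_3,\ 2\ell_{23}-\ell_2-\ell_3).
\]
These functions have degree at most two. On the whole cube, $g_q$ and $g_q\pm f_q$ take values in $[0,2]$. If $y$ satisfies the clause, then $g_q(y)=|f_q(y)|\in\{0,1\}$.

Answers to the questions are signs, and they select a literal. The answer $\sigma_1=1$ selects $\ell_1$. If $\sigma_1=-1$, the second question is asked, and $\sigma_2=1$ selects $\ell_2$ while $\sigma_2=-1$ selects $\ell_3$. Suppose that an assignment $w$ violates the clause, and let $w'$ be $w$ with the variable of the selected literal $\ell$ flipped. Checking the three cases gives, for every $x\in\{\pm1\}^n$,
\begin{equation}\label{eq-flip}
\sum_{q\text{ asked}}(g_q-\sigma_qf_q)(x)=2-2\ell(x)=1+\dist(w',x)-\dist(w,x).
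\end{equation}

\paragraph{Parameters} Fix an integer $k\ge1$, to be chosen later. Let $D_j$ be the number of sets $I\subset[n]$ with $|I|\le2j+2$. Put $D=D_k$ and
\[
d=D+1,\quad L=32Dn^{k+1},\quad\kappa=\frac1L,\quad v=\frac1{12DL},\quad\lambda_j=\frac{v\,n^{-k(j-1)}}{100D},\quad\epsilon=\frac{\lambda_1}2 .
\]
For $j\in[k]$, let $\Phi_j(x)\in\RR^D$ be the unit vector whose coordinate $I$ is $x_I/\sqrt{D_j}$ if $|I|\le2j+2$, and zero otherwise.

The steps follow a fixed schedule of $k$ \emph{layers}. Layer $j$ has one \emph{block} for each pair $(I,b)$ with $1\le|I|\le2j$ and $b\in\{\pm1\}$. A block has $L$ \emph{rounds}. A round has two consecutive steps for each clause, one for each question. Thus $H\le32kDLn^3$, and $dH/\epsilon\le n^{Ck}$ for an absolute constant $C$.

Consider a step $h$ in layer $j$ and block $(I,b)$, with question $(f,g)$. Let $\chi=(1+bx_I)/2$, and define the functions of $x$
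\[
\theta_h=\tfrac12\big(\chi f,\ \kappa\Phi_j\big)\in\RR^d,\qquad N_h=\tfrac12\big(\kappa+(\sqrt{1+\kappa^2}-\kappa)\chi g\big)\in[0,2].
\]
Both have degree at most $2j+2$. If $y$ satisfies $\Psi$, then $|\chi f|=\chi g\in\{0,1\}$ at $y$, so
\begin{equation}\label{eq-norm}
\|\theta_h(y)\|=N_h(y)\in\big\{\tfrac12\kappa,\ \tfrac12\sqrt{1+\kappa^2}\big\}.
\end{equation}

\paragraph{States, Radii and Transitions} A state is the history of the actions and of the random signs defined below. The history determines an assignment $w$, initially all ones, and a polynomial $p$, initially the constant $v$. Let $p_j$ be the polynomial at the start of layer $j$, and let $p_{k+1}$ be the polynomial after the last step.

At a state of radius $\rho$ in step $h$, write the action as $a=\rho(u_0,u')$ with $u_0\in\RR$ and $u'\in\RR^D$. The transition draws $\sigma\in\{\pm1\}$ with mean $u_0$ and subtracts from $p$ the polynomial
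\begin{equation}\label{eq-dec}
\rho\big(N_h-\ip{(\sigma,u')}{\theta_h}\big)=\tfrac\rho2\big(\chi\cdot(g-\sigma f)+e\big).
\end{equation}
Here $e=\kappa-(1+\kappa-\sqrt{1+\kappa^2})\chi g-\kappa\ip{u'}{\Phi_j}$. Since $0\le1+\kappa-\sqrt{1+\kappa^2}\le\kappa$, we have $\|e\|_\infty\le2\kappa$. In particular, \eqref{eq-dec} has sup norm at most $2\rho$. By induction, $p_j$ has degree at most $2j$, and $p$ has degree at most $2j+2$ during layer $j$.

If $w$ violates $\Psi$ at the start of a round, take the first violated clause. The step of its first question is \emph{active}. The step of its second question is active if the first sign was $-1$. These signs select a literal, whose variable is flipped in $w$ at the end of the round. All other steps are \emph{idle}. Once $w$ satisfies $\Psi$, we call the history \emph{solved}. From then on $w$ is frozen and every step is idle.

An idle step has radius $\lambda_{k+1}/(HL)$. An active step in block $(I,b)$ of layer $j$ has radius $2c_{I,b}/L$, where
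\[
c_{I,b}=2\lambda_j+b\,\hat p_j(I).
\]
The next lemma shows that these radii are positive. Nothing so far depends on a solution of $\Psi$, or on whether one exists.

\begin{lemma}\label{lem-shrink}
If the history is unsolved at the start of layer $j$, then $|\hat p_j(I)|\le\lambda_j$ for all $I\ne\emptyset$, and so $c_{I,b}\in[\lambda_j,3\lambda_j]$. If it is still unsolved at the end of layer $j$, then there is a constant $A_j\le\hat p_j(\emptyset)-2\lambda_j$ with $\|p_{j+1}-A_j\|_\infty\le\lambda_{j+1}$.
\end{lemma}
\begin{proof}
The first claim is trivial for $j=1$, and the second claim for $j$ implies the first for $j+1$. So we assume the first claim for $j$ and prove the second.

Every round of layer $j$ flips a variable. By \eqref{eq-flip}, the terms $\frac\rho2\chi\cdot(g-\sigma f)$ of the active steps in block $(I,b)$ add up to
\[
c_{I,b}\,\chi(x)\Big(1+\frac{\dist(w_{\rm end},x)-\dist(w_{\rm start},x)}L\Big),
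\]
where $w_{\rm start}$ and $w_{\rm end}$ are the assignments before and after the block. This is within $3n\lambda_j/L$ of $c_{I,b}\chi$. The block has at most $2L$ active steps, and their terms $\frac\rho2e$ add up to at most $2L\cdot(6\lambda_j/L)\kappa=12\lambda_j/L$ in sup norm. All idle steps together change $p$ by at most $2\lambda_j/L$. The layer has at most $2D$ blocks, so
\[
\Big\|p_{j+1}-p_j+\sum_{I,b}c_{I,b}\frac{1+bx_I}2\Big\|_\infty\le\big(2D(3n+12)+2\big)\frac{\lambda_j}L\le\frac{32Dn\lambda_j}L=\lambda_{j+1}.
\]
Finally, $\sum_bc_{I,b}(1+bx_I)/2=2\lambda_j+\hat p_j(I)x_I$, and $p_j$ has degree at most $2j$. So the sum cancels every nonconstant term of $p_j$. The claim holds with $A_j=\hat p_j(\emptyset)-2\lambda_j\,\#\{I:1\le|I|\le2j\}$.
\end{proof}

We record two consequences. First, on every trajectory the radii sum to at most
\[
\sum_{j=1}^k2D\cdot2L\cdot\frac{6\lambda_j}L+\lambda_1\le49D\lambda_1\le\frac v2 .
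\]
A step changes $p$ by at most $2\rho$, so $0\le p\le2v\le1$ on the whole cube at all times. Second, on a trajectory that ends unsolved, Lemma~\ref{lem-shrink} gives $\max_xp_{j+1}\le\max_xp_j-\lambda_j$ for every $j$. On such a trajectory,
\begin{equation}\label{eq-unsolved}
\max_xp_{k+1}(x)\le v-\lambda_1,\qquad\|p_{k+1}-\hat p_{k+1}(\emptyset)\|_\infty\le2\lambda_{k+1}\le2n^{-k^2}.
\end{equation}

\paragraph{Rewards and Features} Suppose that $\Psi$ is satisfiable, and fix any solution $y$. The only reward is paid at the last step. It is a Bernoulli variable with mean $p_{k+1}(y)$.

We claim that $V_h^*(s)=p(y)$ at every state, where $p$ is the polynomial of $s$. By backward induction, \eqref{eq-dec} and $\EE\sigma=u_0$,
\[
Q_h^*(s,a)=p(y)-\rho(s)N_h(y)+\ip{a}{\theta_h(y)}.
\]
By \eqref{eq-norm}, the maximum of this expression over $a\in B_2(\rho(s))$ is $p(y)$, as claimed.

For a state $s$ in layer $j$, let $r=p-\rho(s)N_h$. It has degree at most $2j+2$, and $\|r\|_\infty\le3v$. Define
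\[
\varphi(s)=\big(0,\ 2L\sqrt{D_j}\,(\hat r(I))_{|I|\le2k+2}\big),\qquad\theta_h^*=\theta_h(y).
\]
Then $\ip{\varphi(s)}{\theta_h^*}=r(y)$, so Assumption~\ref{ass-linear} holds. By Parseval's identity, $\|\varphi(s)\|\le6L\sqrt D\,v\le1/2$. The MDP therefore has ball structure and satisfies Assumptions~\ref{ass-linear}--\ref{ass-normal}. Its norms take only the two values in \eqref{eq-norm}. The features do not depend on $y$.

\paragraph{The Reduction} Suppose that a learner as in the theorem runs in time $(dH/\epsilon)^c$. Choose the constant $k=\lceil Cc\rceil+5$. The learner then draws at most $n^{Cck}$ samples.

Given $\Psi$, we simulate the MDP. The transitions, radii and features can be computed from the history in polynomial time, to any polynomial number of bits. If a solved history ever appears, we have found a solution and we stop. Otherwise, we draw the final reward with mean $\hat p_{k+1}(\emptyset)$ in place of $p_{k+1}(y)$. When the learner returns a policy, we simulate it for $\lceil3/\epsilon\rceil$ episodes, again looking for a solved history. We enforce the time bounds throughout, and we accept only if a solution was found. This procedure takes polynomial time and never accepts an unsatisfiable formula.

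Let $\Psi$ be satisfiable. By \eqref{eq-unsolved}, the simulation can be coupled with the true MDP so that they agree until a solution is found, except with probability at most $2n^{Cck-k^2}\le2n^{-5k}<0.1$. So with probability at least $0.8$, either a solution is found during learning, or the returned policy $\pi$ is $\epsilon$-optimal. In the second case, let $P$ be the probability that $\pi$ ends in a solved history. Since $J^*=v$, \eqref{eq-unsolved} gives
\[
v-\epsilon\le J(\pi)\le v-\lambda_1+P,
\]
so $P\ge\epsilon$. The final episodes then find a solution with probability at least $1-e^{-3}$. The procedure accepts with probability more than $1/2$, so 3-SAT is in $\mathsf{RP}$ and $\mathsf{NP}=\mathsf{RP}$. \qed

\section{Proof of Theorem~\ref{thm-convex}}\label{app-convex}
Let $n=d-1$, $\beta=\gamma/4$, $k=\lceil8/\beta^2\rceil$ and $M=\lfloor\frac12e^{n\beta^2/8}\rfloor$. We may assume that $M\ge1$, since otherwise the claimed bound is trivial. Then $k/M=\mathcal O(\gamma^{-2}e^{-\gamma^2d/128})$.

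\begin{lemma}\label{lem-code}
There are unit vectors $y_1,\dots,y_M\in\RR^n$ such that (i) $\ip{y_i}{y_j}\le1/3$ for $i\ne j$, and (ii) for every $b\in\RR^n$, fewer than $k$ indices $i$ satisfy $|\ip{b}{y_i}|>\beta\|b\|$.
\end{lemma}
\begin{proof}
Draw the vectors independently and uniformly from $\{\pm1/\sqrt n\}^n$. By Hoeffding's inequality, (i) fails with probability at most $\frac12M^2e^{-n/18}\le1/8$.

If (ii) fails, then some signed sum of $k$ of the vectors has norm more than $k\beta$. Let $S$ be a sum of $k$ independent uniform signs, and let $Z$ be an independent standard Gaussian. Then $\EE e^{S^2/(4k)}=\EE e^{ZS/\sqrt{2k}}\le\EE e^{Z^2/4}=\sqrt2$. By Markov's inequality, a fixed signed sum has norm more than $k\beta$ with probability at most $2^{n/2}e^{-nk\beta^2/4}$. There are at most $(2M)^k\le e^{nk\beta^2/8}$ such sums. So (ii) fails with probability at most $2^{n/2}e^{-n}<0.6$. The two failure probabilities sum to less than one.
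\end{proof}

\paragraph{The Instances} Let $\vartheta_i=(1,y_i)/\sqrt2\in\RR^d$ and $\rho_h=2^{-h-3}$. Write an action as $a=(a_0,a')\in\RR\times\RR^n$. The initial state is $(1,0)$, and action $a$ at step $h<H$ leads to the state $(h+1,a')$. At a state $s=(h,b)$, let $\rho(s)=\rho_h$ and $\varphi(s)=5\sqrt2\rho_h\mathbf e_1$. Define
\[
\lambda_i(s)=\Big(1+\frac\gamma2\Big)\rho_h+\operatorname{clip}_h\Big(\frac{\ip{b}{y_i}}{\sqrt2}\Big),\qquad\mA(s)=\operatorname{conv}\Big(B_2(\rho_h)\cup\{\lambda_i(s)\vartheta_i:i\in[M]\}\Big),
\]
where $\operatorname{clip}_h$ is the projection onto $[-\gamma\rho_h/2,\gamma\rho_h/2]$. Then $\lambda_i(s)\in[\rho_h,(1+\gamma)\rho_h]$, so $\mA(s)$ lies between the two required balls. For $j\ne i$ we have $\ip{\vartheta_i}{\vartheta_j}\le2/3\le1/(1+\gamma)$. Hence
\begin{equation}\label{eq-support}
\max_{a\in\mA(s)}\ip{a}{\vartheta_i}=\lambda_i(s).
\end{equation}

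There is one instance for each $i\in[M]$, and the instances differ only in their rewards. In instance $i$, let $q_h(a)=5\rho_h+\ip{a}{\vartheta_i}\in[3.75\rho_h,6.25\rho_h]$. At a step $h<H$, the reward is the deterministic number
\begin{equation}\label{eq-reward}
q_h(a)-5\rho_{h+1}-\lambda_i(h+1,a')\in[0,3.25\rho_h].
\end{equation}
At step $H$, the reward is $1/2$ with probability $2q_H(a)\le2^{1-H}$, and $0$ otherwise. Backward induction with \eqref{eq-support} gives
\[
Q_h^*(s,a)=q_h(a)=\ip{\varphi(s)+a}{\vartheta_i},\qquad V_h^*(s)=5\rho_h+\lambda_i(s).
\]
So $\theta_h^*=\vartheta_i$ is a unit vector for every $h$. Moreover, $\sum_h\rho_h\le1/8$, the total reward lies in $[0,1]$, and $\|\varphi(s)+a\|\le(5\sqrt2+1.25)/16<1$. All the required assumptions hold.

\paragraph{Most Actions Are Uninformative} Call an action $a$ \emph{aligned} with $i$ if $|\ip{a'}{y_i}|>\beta\|a'\|$. By Lemma~\ref{lem-code}, each action is aligned with fewer than $k$ indices.

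Suppose that an action $a$ at step $h<H$ is not aligned with $i$. Then $|\ip{a'}{y_i}|/\sqrt2\le\beta\rho_h=\gamma\rho_{h+1}/2$, so no clipping occurs in $\lambda_i(h+1,a')$. The reward \eqref{eq-reward} then equals
\begin{equation}\label{eq-ref}
5\rho_h+a_0/\sqrt2-(6+\gamma/2)\rho_{h+1},
\end{equation}
which does not depend on $i$.

If the first action of a policy is not aligned with $i$, then $\ip{a}{\vartheta_i}\le\|a\|\sqrt{(1+\beta^2)/2}\le0.9\rho_1$. Its gap is therefore at least $\rho_1/10=1/160$, and the policy is not $\frac1{200}$-optimal in instance $i$.

\paragraph{Coupling} Run the learner in a reference environment that returns \eqref{eq-ref} at steps $h<H$ and $0$ at step $H$. Draw $i$ uniformly and independently of this run. The run contains at most $NH$ actions, and the output policy adds one first action. The probability that any of these is aligned with $i$ is at most $(NH+1)k/M$.

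Now run the learner on instance $i$ with the same internal randomness. If none of the reference actions is aligned with $i$, the two runs agree unless some reward at step $H$ is nonzero. Over $N$ episodes, this has probability at most $N2^{1-H}$. The success probability, averaged over $i$, is therefore at most
\[
\frac{(NH+1)k}M+N2^{1-H},
\]
which is the claimed bound.

With a generative model, all $NH$ queries could be made at step $H$. To keep the same bound we let the radii decay slightly faster, taking $\rho_h=\frac1{16}(0.45)^{h-1}$. The no-clipping condition still holds, because $1.25\beta\rho_h/\sqrt2\le0.225\gamma\rho_h=\gamma\rho_{h+1}/2$. The rewards \eqref{eq-reward} now lie in $[0,3.55\rho_h]$ and sum to less than $1/2$, so all the assumptions remain valid. A reward at step $H$ is nonzero with probability at most $0.45^{H-1}$. The same coupling bounds the success probability by $(NH+1)k/M+NH\cdot0.45^{H-1}$, and $H\cdot0.45^{H-1}=\mathcal O(2^{-H})$. \qed

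\end{document}
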